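# Optimal oracle inequalities for nonlinear ordered smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in $\mathbb R^n$ is observed in white Gaussian noise of known level $\sigma$. We study families of coordinatewise estimates that depend monotonically on a tuning parameter. The estimates may be nonlinear and discontinuous; soft and hard thresholding are examples. Without splitting the sample, we construct an aggregate whose risk exceeds the oracle risk by $O(\sigma^2\log n\,(\log\log n)^2)$, uniformly in the unknown vector, and we prove concentration inequalities for its loss. In the worst case over such families, no estimator has a remainder of smaller order. We also find the optimal worst-case order for a union of any number of ordered families. For hard thresholding itself, a remainder of order at least $\sigma^2\sqrt{\log n}$ is shown to be unavoidable.

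## 1 Introduction and main results

Suppose that an unknown $\mu\in\mathbb R^n$ is to be estimated from

$$Y_i=\mu_i+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$ is known. We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard normal density. The letter $K$ denotes positive absolute constants that may change from line to line.

By a *smoother* we mean a collection $f=(f_1,\dots,f_n)$ of Borel functions on $\mathbb R$. It defines the coordinatewise estimate $f(Y)=(f_1(Y_1),\dots,f_n(Y_n))$. Its risk, and the oracle risk of a family $\mathcal H$ of smoothers, are

$$R(\mu,f)=\mathbf E_\mu\|f(Y)-\mu\|^2,\qquad r(\mu,\mathcal H)=\inf_{f\in\mathcal H}R(\mu,f).$$

We look for an estimate whose risk is at most $r(\mu,\mathcal H)$ plus a remainder, and we ask how small this remainder can be.

**Definition 1.1.** A family of smoothers is *ordered* if it has a total order such that, for every $i$ and $y$, the map $f\mapsto f_i(y)$ is monotone. The direction of monotonicity may depend on $i$ and $y$.

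The classical case is linear: $f_i(y)=h_iy$, where the multipliers $h\in[0,1]^n$ are totally ordered coordinatewise. Kneip [13] proved that minimizing the unbiased risk estimate then gives the remainder $K\sigma^2\sqrt{1+r(\mu,\mathcal H)/\sigma^2}$. Under additional conditions, Chernousova, Golubev and Krymova [5] showed that exponential weighting at a high enough temperature gives a remainder of order

$$\sigma^2\log\bigl[2+r(\mu,\mathcal H)/\sigma^2\bigr].\tag{1.2}$$

Golubev and Ostrovski [10], whose paper is our starting point, proved concentration inequalities for this method at every temperature. The logarithm was later removed by Bellec and Yang [2], who used the $Q$-aggregation method of [6, 1].

**Theorem 1.1** (Bellec and Yang). *For every finite family $\mathcal H$ of ordered linear multipliers there is an estimate $\tilde\mu$ such that, for all $\mu$,*
$$\mathbf E_\mu\|\tilde\mu-\mu\|^2\le r(\mu,\mathcal H)+K\sigma^2.$$

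These results, like the optimal aggregation bounds in [1, 16], concern affine estimates. For sparse signals one uses thresholding, which is ordered but nonlinear, and here the known additive remainders are much larger. For soft thresholding tuned by Stein's unbiased risk estimate [18], the remainder of Donoho and Johnstone [8] is of order $\sigma^2\sqrt n$ up to logarithms. Bellec and Zhang [3] obtain the order $\sigma^2\sqrt n$ for a fixed number of Lipschitz estimates. Jiang and Zhang [12] match the best soft threshold asymptotically in ratio. Stein's formula does not apply to hard thresholding; a consistent substitute is given in [7].

We determine the optimal worst-case remainder under Definition 1.1 alone. To describe the method, let $\sigma=1$. In general it is applied to $Y/\sigma$ and the smoothers $f(\sigma\,\cdot)/\sigma$, and the result is multiplied by $\sigma$.

To compare two smoothers whose $i$-th components differ by a bounded function $\Delta$, one has to estimate

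$$\mathbf E\,\xi_i\Delta(Y_i)=(\Delta*\varphi')(\mu_i).$$

Stein's estimate is $\Delta'(Y_i)$. We use instead $(\kappa*\Delta)(Y_i)$, with a kernel $\kappa$ such that $\kappa*\varphi$ is close to $\varphi'$. Band-limited kernels have served similar purposes in [20] and, for the nearly unbiased assessment of selection rules, in [4].

A small bias is not enough for aggregation. The variance must also be bounded by a moderate multiple of $\mathbf E\Delta^2(Y_i)$. But $\Delta$ may be supported at a distance $\tau\asymp\sqrt{\log n}$ from $\mu_i$, where a shift by $x$ can change the density by a factor of about $e^{\tau|x|}$. So the kernel must have a small exponential moment. This requirement is the source of the iterated logarithm below.

Let $\mathcal H$ be a union of at most $M$ ordered families, each finite or countable. Put

$$k=\min\{n,\log(eM)\},\qquad \tau=2\sqrt{\log(10n/k)},\qquad \Psi(x)=\log(10x)\,[\log\log(10x)]^2 .$$

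Note that $\tau>3$. Define

$$\rho(u)=\frac1{2\log\tau}\int_{\tau^2}^{\tau^4}\Bigl[1-\exp\Bigl(-\frac{s}{\cosh(u/(4\tau))}\Bigr)\Bigr]\frac{ds}s,\qquad
\kappa(x)=\frac{\mathbf 1\{|x|\le\tau\}}{2\pi}\int_{\mathbb R}\mathrm iu\,\rho(u)e^{\mathrm iux}\,du.\tag{1.3}$$

The kernel is real because $\rho$ is even. As in the limited translation rules of [9], let $\bar f_i(y)$ be the point of $[y-\tau,y+\tau]$ nearest to $f_i(y)$. The role of the degrees of freedom, up to a term not depending on $f$, is played by

$$d(Y,f)=\sum_{i=1}^n\int\kappa(x)\bigl[\bar f_i(Y_i-x)-(Y_i-x)\bigr]dx .$$

For a finitely supported probability vector $w$ on $\mathcal H$, consider the $Q$-aggregation criterion

$$Q(w)=\frac12\Bigl\|Y-\sum_fw_f\bar f(Y)\Bigr\|^2+\frac12\sum_fw_f\|Y-\bar f(Y)\|^2+2\sum_fw_f\,d(Y,f).$$

Our estimate is

$$\hat\mu=\sum_f\hat w_f\bar f(Y),\qquad\text{where}\quad Q(\hat w)\le\inf_wQ(w)+1.\tag{1.4}$$

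Any measurable choice of $\hat w$ is allowed, for instance the first suitable vector in an enumeration of the rational ones. For finite $\mathcal H$, minimizing $Q$ is a convex quadratic program.

The next two theorems are the main results of the paper.

**Theorem 1.2.** *Let $\mathcal H$ be a union of at most $M$ finite or countable ordered families. Then, for every $\mu\in\mathbb R^n$,*

$$\mathbf E_\mu\|\hat\mu-\mu\|^2\le r(\mu,\mathcal H)+K\sigma^2k\,\Psi(n/k).\tag{1.5}$$

*Moreover, for every $g\in\mathcal H$ and $x\ge0$, each of the inequalities*

$$\|\hat\mu-\mu\|^2\le\|g(Y)-\mu\|^2+K\sigma^2(k+x)\Psi(n/k),\tag{1.6}$$

$$\|\hat\mu-\mu\|^2\le r(\mu,\mathcal H)+K\sigma\tau\sqrt{x\,r(\mu,\mathcal H)}+K\sigma^2(k+x)\Psi(n/k)\tag{1.7}$$

*holds with probability at least $1-4e^{-x}$.*

No continuity or boundedness of the smoothers is assumed, and the sizes of the ordered families do not enter the bounds. A single smoother is an ordered family, so the theorem also covers $M$ arbitrary coordinatewise estimates.

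**Theorem 1.3.** *For all integers $n,M\ge1$ there are a finite union $\mathcal H$ of at most $M$ ordered families of two smoothers each, and a prior $\Pi$ on $\mathbb R^n$, such that every estimate $\tilde\mu$ satisfies*

$$\int\bigl[\mathbf E_\mu\|\tilde\mu-\mu\|^2-r(\mu,\mathcal H)\bigr]\Pi(d\mu)\ge K^{-1}\sigma^2k\,\Psi(n/k).\tag{1.8}$$

*For $M=1$, the two smoothers apply functions $\eta_-$ and $\eta_+$, respectively, to all coordinates. These functions are continuous, odd and nondecreasing, and $0\le\eta_-(y)\le\eta_+(y)\le y$ for $y\ge0$.*

Thus $\sigma^2k\Psi(n/k)$ is the optimal order of the remainder in the worst case over $\mathcal H$. For one ordered family and large $n$ it is

$$\sigma^2\log n\,(\log\log n)^2 .$$

In particular, Theorem 1.1 fails when the ordered multipliers $h_i\in[0,1]$ may depend on $Y_i$. The remainder (1.2) is then unattainable as well. Indeed, (1.8) with $\tilde\mu=Y$ gives $\int r\,d\Pi\le\sigma^2n$, so the $\Pi$-average of (1.2) is at most $\sigma^2\log(2+n)$.

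The constants in both theorems have not been optimized.

## 2 Examples

Consider hard thresholding, soft thresholding and the nonnegative garrote,

$$y\,\mathbf 1\{|y|>\lambda\},\qquad \operatorname{sign}(y)(|y|-\lambda)_+,\qquad y(1-\lambda^2/y^2)_+,$$

each applied to all coordinates. Each rule generates a family ordered by $\lambda\ge0$.

**Theorem 2.1.** *Let $\mathcal H$ be one of these three families, or their union. There is an estimate $\hat\mu$ such that*

$$\sup_{\mu\in\mathbb R^n}\bigl[\mathbf E_\mu\|\hat\mu-\mu\|^2-r(\mu,\mathcal H)\bigr]\le K\sigma^2\Psi(n).$$

*For the hard thresholding family and all sufficiently large $n$, this supremum is at least $K^{-1}\sigma^2\sqrt{\log n}$ for every estimate.*

So the order $\sqrt n$ in threshold tuning can be replaced by $\log n\,(\log\log n)^2$, and for hard thresholding it cannot be replaced by a constant. We do not determine the exact order for these particular families. The lower bound in Theorem 1.3 uses other rules.

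For bounded signals, Theorem 1.2 also lets us compete with all rules that treat the coordinates alike. This is Robbins' compound decision problem.

**Corollary 2.2.** *For every $A\ge1$ there is an estimate $\hat\mu$ such that, whenever $\max_i|\mu_i|\le A\sigma$,*

$$\mathbf E_\mu\|\hat\mu-\mu\|^2\le\inf_\eta\sum_{i=1}^n\mathbf E_\mu[\eta(Y_i)-\mu_i]^2+C(A)\sigma^2\log^2(en)\Psi(n),$$

*where the infimum is over all Borel functions and $C(A)$ depends only on $A$.*

For comparison, the compound oracle inequality in [11] controls the difference of the square roots of the risks. For the difference of the risks it yields $\sqrt n$ times a power of $\log n$. We do not claim that the power of the logarithm in Corollary 2.2 is optimal; see [17] for lower bounds.

## 3 Proofs

Throughout this section $\sigma=1$ and $\omega=\tau\log\tau$. Then $\tau\le\omega$, $\omega^2\ge10$ and $\omega^2\le K\Psi(n/k)$.

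### 3.1 Auxiliary facts

We begin with the kernel. The factor $\log\tau$ in the next lemma has the same origin as the logarithm in the Markov–Bernstein inequality of Nevai and Totik [15] for the weight $e^{-|x|}$. That inequality suggested Lemmas 3.1 and 3.4, but it is not used in their proofs.

**Lemma 3.1.** *The kernel (1.3) satisfies*

$$\int|\kappa(x)|e^{2\tau|x|}dx\le K\omega,\qquad \|\kappa*\varphi-\varphi'\|_{L^1}\le Ke^{-\tau^2/3}.$$

*Proof.* Let $\widehat F(u)=\int F(x)e^{-\mathrm iux}dx$. The Cauchy–Schwarz inequality with the weight $1+s^2x^2$ and Plancherel's formula give

$$\|F\|_{L^1}\le s^{-1/2}\|\widehat F\|_{L^2}+s^{1/2}\|(\widehat F)'\|_{L^2},\qquad s>0.\tag{3.1}$$

Put $q(u)=1/\cosh(u/(4\tau))$. In the strip $|\operatorname{Im}u|\le2\tau$, the argument of the hyperbolic cosine has imaginary part at most $1/2<\pi/4$ in absolute value. Hence in this strip

$$\operatorname{Re}q>0,\qquad |q(u)|\le3e^{-|\operatorname{Re}u|/(4\tau)},\qquad|\tanh(u/(4\tau))|\le1.$$

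The function $\rho$ is analytic there, and

$$\rho'(u)=-\frac{\tanh(u/(4\tau))}{8\omega}\bigl[e^{-\tau^2q(u)}-e^{-\tau^4q(u)}\bigr].\tag{3.2}$$

For $a,b$ in the closed right half-plane, $|e^{-a}-e^{-b}|\le\min(2,|a-b|)$. Therefore

$$\max\{|\rho(u)|,\,8\omega|\rho'(u)|\}\le\min\bigl\{2,\ 3e^{-(|\operatorname{Re}u|-16\omega)/(4\tau)}\bigr\}.$$

It follows that on each of the lines $\operatorname{Im}u=\pm2\tau$, the function $\mathrm iu\rho(u)$ has $L^2$-norm at most $K\omega^{3/2}$ and its derivative has $L^2$-norm at most $K\omega^{1/2}$.

Let $\kappa_0$ be the kernel (1.3) without the indicator. Shifting the contour shows that the restrictions of $\mathrm iu\rho(u)$ to these two lines are the Fourier transforms of $e^{\pm2\tau x}\kappa_0(x)$. By (3.1) with $s=\omega$,

$$\int|\kappa_0(x)|e^{2\tau|x|}dx\le K\omega .$$

This proves the first claim. It also shows that $\|\kappa-\kappa_0\|_{L^1}\le K\omega e^{-2\tau^2}$.

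For real $u$, both $|1-\rho(u)|$ and $|\rho'(u)|$ are at most $e^{-\tau^2q(u)}$. Since $q(u)\ge1/3$ for $|u|\le\tau$, we have for all real $u$

$$e^{-\tau^2q(u)-u^2/2}\le e^{-\tau^2/3-u^2/6}.$$

The Fourier transform of $\kappa_0*\varphi-\varphi'$ is $\mathrm iu[\rho(u)-1]e^{-u^2/2}$. So this transform and its derivative have $L^2$-norms at most $Ke^{-\tau^2/3}$. Applying (3.1) with $s=1$ and adding the truncation error proves the second claim. ∎

For a real random variable $X$, write

$$\|X\|_*=\inf\{s>0:\ \mathbf E\exp(X_+/s)\le2\}.$$

This functional is monotone, subadditive and positively homogeneous, and conditional expectation does not increase it. If $\|X\|_*\le s$, then $\mathbf P(X>sx)\le2e^{-x}$.

The next lemma is a version for random signs of the maximal inequalities for ordered multipliers in [13, 10, 2].

**Lemma 3.2.** *Let $u(1),\dots,u(N)$ be a sequence in $\mathbb R^n$ each coordinate of which is monotone. Let $\varepsilon$ be a vector of independent symmetric signs. Then, for $\alpha>0$,*

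$$\Bigl\|\max_t\bigl[\langle\varepsilon,u(t)\rangle-\alpha\|u(t)\|^2\bigr]\Bigr\|_*\le K/\alpha .$$

*Proof.* Replacing $u$ by $\alpha u$, we may take $\alpha=1$. Let $T_a=\{t:\|u(t)\|\le a\}$ be nonempty, with first element $t_0$. For $t\in T_a$ put $V(t)=\|u(t)-u(t_0)\|^2\in[0,4a^2]$. Monotonicity gives

$$\|u(t)-u(s)\|^2\le|V(t)-V(s)|,\qquad s,t\in T_a.$$

So $\{0\}\cup u(T_a)$ is covered by at most $2+4a^2/\delta^2$ balls of radius $\delta$, and its entropy integral is at most $Ka$. The tail form of Dudley's inequality [19, Theorem 8.1.6] gives

$$\mathbf P\Bigl\{\max_{T_a}\langle\varepsilon,u(t)\rangle>Ka(1+s)\Bigr\}\le2e^{-s^2},\qquad s\ge0.$$

In particular, this maximum exceeds $a^2$ with probability at most $Ke^{-a^2/K}$.

Let $x\ge1$. Suppose that $\langle\varepsilon,u(t)\rangle-\|u(t)\|^2>x$ and $jx\le\|u(t)\|^2<(j+1)x$. Then the last event occurs with $a^2=(j+1)x$. Summing over $j\ge0$ gives the tail bound $Ke^{-x/K}$, and the lemma follows. ∎

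**Lemma 3.3.** *Let $(U_i(t))_{t\le N}$, $i=1,\dots,n$, be independent random sequences with monotone paths and $|U_i(t)|\le B$. Put $\hat V(t)=\sum_iU_i^2(t)$ and $V(t)=\mathbf E\hat V(t)$. Then*

$$\bigl\|\max_t[\hat V(t)-3V(t)]\bigr\|_*+\bigl\|\max_t[V(t)-3\hat V(t)]\bigr\|_*\le KB^2,\tag{3.3}$$

*and, for $0<\alpha\le1/B$,*

$$\Bigl\|\max_t\Bigl[\sum_i\bigl(U_i(t)-\mathbf EU_i(t)\bigr)-\alpha V(t)\Bigr]\Bigr\|_*\le K/\alpha.\tag{3.4}$$

*Proof.* We first show that, for every $\alpha>0$,

$$\Bigl\|\max_t\sum_i\bigl[U_i-\mathbf EU_i-\alpha(U_i^2+\mathbf EU_i^2)\bigr]\Bigr\|_*\le K/\alpha.\tag{3.5}$$

We use offset symmetrization as in [14]. Let $U'$ be an independent copy of $U$. The maximum in (3.5) is at most the conditional expectation, given $U$, of

$$\max_t\sum_i\bigl[U_i-U_i'-\alpha(U_i^2+U_i'^2)\bigr].$$

The law of this variable does not change if each $U_i-U_i'$ is multiplied by an independent sign $\varepsilon_i$. The resulting variable is at most

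$$\max_t\sum_i(\varepsilon_iU_i-\alpha U_i^2)+\max_t\sum_i(-\varepsilon_iU_i'-\alpha U_i'^2).$$

Lemma 3.2, applied conditionally on $U$ and $U'$, gives (3.5).

Now let $W_i$ be either $(U_i)_+^2$ or $(-U_i)_+^2$. These sequences are monotone, and $W_i^2\le B^2W_i$. Apply (3.5) to $W$ and to $-W$ with $\alpha=1/(2B^2)$. We find that the maxima of $\sum_i(W_i-3\mathbf EW_i)$ and of $\sum_i(\mathbf EW_i-3W_i)$ have $\|\cdot\|_*$ at most $KB^2$. Adding the bounds for the two choices of $W$ proves (3.3).

Finally, the bracket in (3.4) equals

$$\Bigl[\sum_i(U_i-\mathbf EU_i)-\frac\alpha4(\hat V+V)\Bigr]+\frac\alpha4[\hat V-3V].$$

By (3.5) and (3.3), the left side of (3.4) is at most $K/\alpha+K\alpha B^2\le K/\alpha$. ∎

The remaining lemmas serve the lower bound. If a scalar prior $\pi_0$ has marginal density $m=\pi_0*\varphi$, its posterior mean is $\eta(y)=y+m'(y)/m(y)$. This function is nondecreasing, since its derivative is the posterior variance. Suppose that $\pi_0$ consists of an atom at zero and an even density decreasing in $|\theta|$. Then it is a mixture of centered uniform laws, so $m'\le0$ on $[0,\infty)$. Consequently

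$$\eta\text{ is continuous, odd and nondecreasing, and }0\le\eta(y)\le y\text{ for }y\ge0.\tag{3.6}$$

For $z\ge3$ we use the prior

$$\pi_0=(1-p)\delta_0+\tfrac p2e^{-|\theta|}d\theta,\qquad p=e^{z-z^2/2},\qquad m=\pi_0*\varphi .$$

Near $y=z$, the slope of $\log m$ changes rapidly from about $-z$ to about $-1$. The next lemma places an oscillating perturbation there.

**Lemma 3.4.** *For all sufficiently large $z$ there is an even, continuously differentiable function $\nu$ such that*

$$|\nu(\theta)|+|\nu'(\theta)|\le e^{Kz^2-|\theta|},$$

*and $v=(\nu*\varphi)/m$ satisfies*

$$\int v^2m\le K,\qquad\int(v')^2m\ge K^{-1}z^2\log^2z.$$

*Proof.* Write $x=y-z$. The convolution of $\varphi$ with $e^{-|\theta|}$ lies between two constant multiples of $e^{-|y|}$. Therefore

$$Ke^{z^2/2}m(y)\ge\begin{cases}e^{-zx-x^2/2},&x\le0,\\ e^{-x},&x\ge0.\end{cases}\tag{3.7}$$

Also, $m(y)\asymp e^{-z^2/2}$ on $I=[z-1/z,\,z+1/z]$, and $|m'(y)/m(y)|\le|y|$ by (3.6).

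Let $b=z/(4\pi)$, $\ell=\lceil z\rceil$ and $L=\sum_{j\le\ell}1/j\asymp\log z$. Define

$$P(x)=\prod_{j=1}^{\ell}\Bigl(1+\frac{\mathrm ibx}j\Bigr),\qquad G(y)=\frac{P(x)-P(-x)}{2\mathrm i}\,e^{-zx/4-x^2/4}.$$

For real $x$ we have $P=|P|e^{\mathrm i\vartheta}$, where $\vartheta(x)=\sum_{j\le\ell}\arctan(bx/j)$. Euler's product for $\sinh$ and direct differentiation give

$$1\le|P(x)|^2\le e^{z|x|/4},\qquad\bigl|(\log|P|)'\bigr|\le\frac{\pi b}2,\qquad0<\vartheta'\le bL.$$

Moreover, $\vartheta'\ge bL/2$ for $|x|\le1/z$.

Thus $G(y)/m(y)=A(y)\sin\vartheta(x)$, where $A(y)=|P(x)|e^{-zx/4-x^2/4}/m(y)$. By (3.7),

$$A^2(y)m(y)\le Ke^{z^2/2-z|x|/4},\qquad y\in\mathbb R.\tag{3.8}$$

So the function $v_0(y)=[G(y)+G(-y)]/m(y)$ satisfies

$$\int v_0^2m\le Ke^{z^2/2}/z.\tag{3.9}$$

Next, $|A'|\le KzA$ on $[-2z,2z]$. For $y\in I$ we have $A(y)\asymp e^{z^2/2}$, whereas (3.8) gives $A(-y)\le Ke^{z^2/4}$. Hence, uniformly on $I$,

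$$v_0'(y)=A(y)\bigl[\vartheta'(x)\cos\vartheta(x)+O(z)\bigr].$$

As $x$ runs through $[-1/z,1/z]$, the phase $\vartheta$ increases by at least $L/(4\pi)$. Changing variables, we obtain

$$\int_{-1/z}^{1/z}(\vartheta')^2\cos^2\vartheta\,dx\ge\frac{bL}2\Bigl(\frac L{8\pi}-\frac12\Bigr).$$

The square of the term $O(z)$ has integral $O(z)$ over this interval. Since $L\to\infty$, for large $z$ we get

$$\int(v_0')^2m\ge K^{-1}e^{z^2/2}z\log^2z.\tag{3.10}$$

It remains to write $G$ as a Gaussian convolution. For $t\ge0$, the product $\prod_{j\le\ell}(1+t/j)$ is the coefficient of $s^\ell$ in $(1-s)^{-t-1}$. Taking $s=1/2$ shows that it is at most $2^{\ell+t+1}$. So $|P(x)|\le2^{\ell+b|x|+1}$ for complex $x$, and the entire function $G$ satisfies

$$|G(\theta+\mathrm it)|\le\exp(Kz^2-|\theta|+t^2/3),\qquad\theta,t\in\mathbb R.$$

By Cauchy's estimate, $G'$ obeys the same bound with $(|t|+1)^2$ in place of $t^2$.

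Let $\xi,\zeta$ be independent standard normal variables, and set $\nu_0(\theta)=\mathbf EG(\theta+\mathrm i\zeta)$. This function is real, and $|\nu_0|+|\nu_0'|\le e^{Kz^2-|\theta|}$. The law of $\xi+\mathrm i\zeta$ is rotation invariant, so the mean value property gives

$$(\nu_0*\varphi)(y)=\mathbf EG(y+\xi+\mathrm i\zeta)=G(y).$$

By (3.9) and (3.10), the function $\nu(\theta)=\sqrt z\,e^{-z^2/4}[\nu_0(\theta)+\nu_0(-\theta)]$ has the required properties. ∎

We now turn this perturbation into two nearly indistinguishable priors. Perturbations of a prior are also the basis of the regret lower bounds in [17].

**Lemma 3.5.** *For every $N\ge1$ there are laws $\pi_\pm$ on $\mathbb R$ with finite variance, and functions $\eta_\pm$ satisfying (3.6) with $\eta_-\le\eta_+$ on $[0,\infty)$, that have the following property. Let $J$ be a symmetric sign. Given $J$, let $\mu_1,\dots,\mu_N$ be independent with law $\pi_J$, and let $Y=\mu+\xi$. Then*

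$$\inf_{\tilde\mu}\mathbf E\|\tilde\mu(Y)-\mu\|^2\ge\mathbf E\|\eta_J(Y)-\mu\|^2+K^{-1}\Psi(N).$$

*Proof.* For $N$ below any fixed bound, take $\pi_-=\delta_0$, $\pi_+=\mathcal N(0,1)$, $\eta_-=0$ and $\eta_+(y)=y/2$. The difference of the two risks is $\mathbf E\|\mathbf E(\mu|Y)-\mathbf E(\mu|Y,J)\|^2>0$, which suffices. So we may assume that $N$ is large.

Apply Lemma 3.4 with $z=\gamma\sqrt{\log N}$, and let $\epsilon^2=\delta/N$. Here $\gamma,\delta\in(0,1)$ are small absolute constants. Put

$$c=\int\nu=\int vm,\qquad\pi_\pm=(1\mp\epsilon c)\pi_0\pm\epsilon\nu(\theta)\,d\theta .$$

If $\gamma$ is small enough, then for large $N$

$$|\epsilon c|\le\tfrac14,\qquad|\epsilon|(|\nu|+|\nu'|)\le\tfrac p8e^{-|\theta|}.$$

Hence $\pi_\pm$ are probability measures lying between $\pi_0/2$ and $3\pi_0/2$. Each consists of an atom at zero and an even density decreasing in $|\theta|$. Their marginal densities are $m(1\pm u)$, where $u=\epsilon(v-c)$. We have $|u|\le1/2$, $\int um=0$, and

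$$N\int u^2m\le K\delta,\qquad\mathcal I:=N\int(u')^2m\ge K^{-1}\delta z^2\log^2z.\tag{3.11}$$

Let $\eta_0$ and $\eta_\pm^*$ be the posterior means for $\pi_0$ and $\pi_\pm$. They satisfy (3.6), and

$$\eta_\pm^*=\eta_0\pm\frac{u'}{1\pm u}.$$

In particular $|u'(y)|\le3|y|/2$, so $\mathcal I$ is finite. Let $S=\{y:yu'(y)>0\}$. Choose the sign of $\epsilon$ so that $N\int_S(u')^2m\ge\mathcal I/2$.

Define $\eta_\pm=\eta_\pm^*$ on $S$ and $\eta_\pm=\eta_0$ elsewhere. These functions are odd, and on $[0,\infty)$

$$\eta_+=\max(\eta_0,\eta_+^*),\qquad\eta_-=\min(\eta_0,\eta_-^*).$$

So they have the required shape and order. Conditioning on $J$ and using the orthogonality property of posterior means, we obtain

$$\mathbf E\|\eta_0(Y)-\mu\|^2-\mathbf E\|\eta_J(Y)-\mu\|^2=\frac N2\int_S\Bigl(\frac1{1+u}+\frac1{1-u}\Bigr)(u')^2m\ge\frac{\mathcal I}2.\tag{3.12}$$

We now show that an estimate that does not know $J$ gains less. Let $\mathbf E_m$ denote expectation under $m^{\otimes N}$. With respect to this law, $Y$ has density

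$$\Lambda(y)=\frac12\prod_j[1+u(y_j)]+\frac12\prod_j[1-u(y_j)].$$

Thus $\mathbf E(\mu_i|Y)=\eta_0(Y_i)+\partial_i\log\Lambda(Y)$, and

$$\mathbf E\|\eta_0(Y)-\mu\|^2-\inf_{\tilde\mu}\mathbf E\|\tilde\mu(Y)-\mu\|^2=N\,\mathbf E_m\frac{(\partial_1\Lambda)^2}\Lambda.\tag{3.13}$$

Put $B_\pm=\prod_{j\ge2}[1\pm u(Y_j)]$. Then $\partial_1\Lambda=u'(Y_1)(B_+-B_-)/2$ and $\Lambda\ge(B_++B_-)/4$. By independence, (3.13) is at most $\mathcal I\,\mathbf E_m|B_+-B_-|$. By (3.11), $\mathbf E_m(B_\pm-1)^2\le e^{K\delta}-1$. So (3.13) is at most $\mathcal I/4$ when $\delta$ is small enough.

Subtracting (3.13) from (3.12) leaves at least $\mathcal I/4\ge K^{-1}\Psi(N)$. ∎

### 3.2 Proof of Theorem 1.2

Fix $\mu$ and $g\in\mathcal H$. We first isolate the large noise coordinates. Put

$$\chi_i=\mathbf 1\{|\xi_i|\le\tau\},\qquad T=\sum_i(\xi_i^2+\omega^2)(1-\chi_i).$$

Since $\omega^2\ge10$, we have $\mathbf Ee^{1+\xi_i^2/\omega^2}(1-\chi_i)\le Ke^{-\tau^2/4}$. Also $ne^{-\tau^2/4}\le k$. Hence $\mathbf Ee^{T/\omega^2}\le e^{Kk}$, and

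$$\mathbf P\{T>\omega^2(Kk+x)\}\le e^{-x},\qquad\mathbf ET\le K\omega^2k.\tag{3.14}$$

We claim that, with probability at least $1-3e^{-x}$,

$$T\le K\omega^2(k+x)\quad\text{and}\quad\|\hat\mu-\mu\|^2\le\|\bar g(Y)-\mu\|^2+K\omega^2(k+x).\tag{3.15}$$

If $k=n$, this follows from (3.14), because $|\hat\mu_i-\mu_i|\le\tau+|\xi_i|$ gives $\|\hat\mu-\mu\|^2\le4\tau^2n+4T$. So assume that $k=\log(eM)$.

**The basic inequality.** For $f\in\mathcal H$ write $\Delta_i=\bar f_i-\bar g_i$, so that $|\Delta_i|\le2\tau$. Put

$$\hat D(f)=\sum_i\Delta_i^2(Y_i),\qquad D(f)=\mathbf E\hat D(f),\qquad Z_i(f)=\xi_i\Delta_i(Y_i)-(\kappa*\Delta_i)(Y_i).$$

This step is the usual deterministic argument for $Q$-aggregation [6, 1]. Let $e_g$ be the unit mass at $g$. Comparing $\hat w$ with $(\hat w+e_g)/2$ in (1.4) gives

$$Q(\hat w)\le Q(e_g)-\tfrac14\|\hat\mu-\bar g(Y)\|^2+2.$$

On the other hand, expanding the squares gives

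$$Q(\hat w)=\|Y-\hat\mu\|^2+\tfrac12\sum_f\hat w_f\hat D(f)-\tfrac12\|\hat\mu-\bar g(Y)\|^2+2\sum_f\hat w_fd(Y,f).$$

By convexity, $\|\hat\mu-\bar g(Y)\|^2\le\sum_f\hat w_f\hat D(f)$. Moreover, $d(Y,f)-d(Y,g)=\sum_i(\kappa*\Delta_i)(Y_i)$. Combining these relations and substituting $Y=\mu+\xi$, we obtain

$$\|\hat\mu-\mu\|^2-\|\bar g(Y)-\mu\|^2\le2+\sup_{f\in\mathcal H}\Bigl[2\sum_iZ_i(f)-\frac14\hat D(f)\Bigr].\tag{3.16}$$

**The bias.** By Lemma 3.1,

$$|\mathbf EZ_i|=|(\Delta_i*(\varphi'-\kappa*\varphi))(\mu_i)|\le K\tau e^{-\tau^2/3}\le Kk/n,$$

$$|Z_i|(1-\chi_i)\le2\tau(|\xi_i|+K\omega)(1-\chi_i)\le K(\xi_i^2+\omega^2)(1-\chi_i).$$

Together with (3.14), these bounds give, uniformly in $f$,

$$\sum_iZ_i\le\sum_i(\chi_iZ_i-\mathbf E\chi_iZ_i)+KT+K\omega^2k.\tag{3.17}$$

**The fluctuations.** Let $\mathcal F$ be one of the ordered families forming $\mathcal H$, and set

$$X_{\mathcal F}=\sup_{f\in\mathcal F}\Bigl[2\sum_i(\chi_iZ_i-\mathbf E\chi_iZ_i)-\frac14\hat D(f)\Bigr].$$

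We show that

$$\|X_{\mathcal F}\|_*\le K\omega^2.\tag{3.18}$$

By monotone convergence we may assume that $\mathcal F=\{f^1,\dots,f^N\}$ is finite and listed in order. Projection onto $[y-\tau,y+\tau]$ preserves order, so every $\Delta_i(y)$ is monotone along $\mathcal F$. This does not require $g\in\mathcal F$.

Split the integral $\int\kappa(s)\Delta_i(Y_i-s)\,ds$ into two parts, according to whether or not

$$\kappa(s)(\bar f_i^N-\bar f_i^1)(Y_i-s)\ge0.$$

The first part is nondecreasing along $\mathcal F$ and the second is nonincreasing. Thus

$$\chi_iZ_i=U_i^0+U_i^1+U_i^2,$$

where $U_i^0=\chi_i\xi_i\Delta_i(Y_i)$, all three sequences are monotone and depend only on $Y_i$, and

$$|U_i^1|+|U_i^2|\le\chi_i\int|\kappa(s)||\Delta_i(Y_i-s)|\,ds .$$

In particular, $|U_i^l|\le K\tau\omega\le K\omega^2$ for $l=0,1,2$.

For $|t|,|s|\le\tau$ we have $\varphi(t)=\varphi(t-s)e^{-ts+s^2/2}\le e^{2\tau|s|}\varphi(t-s)$. Consequently

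$$\mathbf E\chi_i\Delta_i^2(Y_i-s)\le e^{2\tau|s|}\,\mathbf E\Delta_i^2(Y_i),\qquad|s|\le\tau.$$

By the Cauchy–Schwarz inequality and Lemma 3.1, for $l=1,2$,

$$\mathbf E(U_i^l)^2\le\|\kappa\|_{L^1}\int|\kappa(s)|e^{2\tau|s|}ds\;\mathbf E\Delta_i^2(Y_i)\le K\omega^2\,\mathbf E\Delta_i^2(Y_i).$$

The final bound also holds for $l=0$, since $\chi_i|\xi_i|\le\tau$.

Take $\alpha=1/(K\omega^2)$, with $K$ so large that $\alpha|U_i^l|\le1$ and $\alpha\sum_i\mathbf E(U_i^l)^2\le D(f)/72$. The bracket defining $X_{\mathcal F}$ equals

$$2\sum_{l=0}^2\Bigl[\sum_i(U_i^l-\mathbf EU_i^l)-\frac{D(f)}{72}\Bigr]+\frac1{12}\bigl[D(f)-3\hat D(f)\bigr].$$

Apply (3.4) to each of the first three terms. Apply (3.3), with $U_i=\Delta_i(Y_i)$ and $B=2\tau$, to the last one. This proves (3.18).

By the union bound, all the $X_{\mathcal F}$ are at most $K\omega^2(\log M+x)$ with probability at least $1-2e^{-x}$. Together with (3.14), (3.16) and (3.17), this proves (3.15).

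**Conclusion.** Put $W=\sum_i\chi_i[\bar g_i(Y_i)-\mu_i]^2$. Then

$$\|\bar g(Y)-\mu\|^2\le W+4T,\qquad W\le\|g(Y)-\mu\|^2.$$

The second inequality holds because $\mu_i\in[Y_i-\tau,Y_i+\tau]$ when $\chi_i=1$. Hence (3.15) implies (1.6). Integrating the tail bound and taking the infimum over $g$ gives (1.5).

For (1.7), we may assume that $r(\mu,\mathcal H)<\infty$ and choose $g$ with $R(\mu,g)\le r(\mu,\mathcal H)+1$. The terms of $W$ are independent and lie in $[0,4\tau^2]$, and $\mathbf EW\le R(\mu,g)$. By Bernstein's inequality, with probability at least $1-e^{-x}$,

$$W\le R(\mu,g)+\sqrt{8\tau^2xR(\mu,g)}+4\tau^2x.$$

Combining this with (3.15) gives (1.7). ∎

### 3.3 Proof of Theorem 1.3

Let $k'=\min\{n,1+\lfloor\log_2M\rfloor\}$ and $N=\lfloor n/k'\rfloor$. Then $k/2\le k'\le2k$ and $N\ge\max\{1,n/(4k)\}$. Hence $k'\Psi(N)\ge K^{-1}k\Psi(n/k)$.

Take $k'$ disjoint blocks of $N$ coordinates. Under $\Pi$, the blocks are independent copies of the prior in Lemma 3.5, with signs $J_1,\dots,J_{k'}$. The remaining coordinates of $\mu$ are zero.

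For $s\in\{-,+\}^{k'}$, let $f^s$ apply $\eta_{s_j}$ on the $j$-th block and vanish outside the blocks. Pairing the smoothers that differ only in the first block divides $\mathcal H=\{f^s\}$ into $2^{k'-1}\le M$ ordered families.

Bayes risks add over independent blocks. So, by Lemma 3.5, every estimate satisfies

$$\mathbf E\|\tilde\mu-\mu\|^2\ge\mathbf ER(\mu,f^J)+K^{-1}k'\Psi(N)\ge\mathbf E\,r(\mu,\mathcal H)+K^{-1}k\Psi(n/k).$$

For $M=1$ there is one block of size $n$, which gives the last assertion. ∎

### 3.4 Proof of Theorem 2.1

For fixed $\mu$, the risks of the three rules are continuous in $\lambda$ by dominated convergence. The upper bound therefore follows from Theorem 1.2, applied to rational thresholds with $M\le3$.

Now let $\mathcal H$ be the hard thresholding family, and let $\mathcal R$ be the supremum in the theorem for an arbitrary estimate $\tilde\mu$. Put $a=\sqrt{2\log n}$, and let $e_1,\dots,e_n$ be the standard basis. Letting $\lambda\to\infty$ gives $r(0,\mathcal H)=0$. Taking $\lambda=a$ gives

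$$r(ae_j,\mathcal H)\le\frac{a^2}2+1+n\mathbf E\xi_1^2\mathbf 1\{|\xi_1|>a\}\le\frac{a^2}2+2\varphi(0)a+K.\tag{3.19}$$

Let $L_j=n^{-1}e^{aY_j-a^2/2}$, so that $nL_j=d\mathbf P_{ae_j}/d\mathbf P_0$. Pointwise,

$$e^3\tilde\mu_j^2+L_j(\tilde\mu_j-a)^2\ge a^2\frac{e^3L_j}{e^3+L_j}.$$

Under $\mathbf P_{ae_j}$ we have $L_j=e^{a\xi_j}$. Summing over $j$ and integrating with respect to $\mathbf P_0$, we get

$$e^3\mathbf E_0\|\tilde\mu\|^2+\frac1n\sum_j\mathbf E_{ae_j}\|\tilde\mu-ae_j\|^2\ge a^2\,\mathbf E\frac1{1+e^{a\xi_1-3}}.$$

Let $\zeta$ be a standard logistic variable and $\Phi$ the normal distribution function. Since $|\Phi(t)-1/2-\varphi(0)t|\le|t|^3$, the last expectation equals

$$\mathbf E\,\Phi\Bigl(\frac{3-\zeta}a\Bigr)=\frac12+\frac{3\varphi(0)}a+O(a^{-3}).$$

Comparison with (3.19) gives $(e^3+1)\mathcal R\ge\varphi(0)a-K$, which proves the lower bound. ∎

### 3.5 Proof of Corollary 2.2

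Let $G$ be the empirical law of $\mu_1,\dots,\mu_n$. The infimum is attained by the posterior mean $\eta_G$, and any other rule $\eta$ has excess risk $n\int(\eta-\eta_G)^2\,(G*\varphi)$. We have

$$\eta_G=\frac{F_G'}{F_G},\qquad F_G(y)=\sum_{j\ge0}c_j(G)\frac{y^j}{j!},\qquad c_j(G)=\int\theta^je^{-\theta^2/2}G(d\theta).$$

Put $\ell=\lceil\log n\rceil$ and $B=A+\sqrt{2\log n}$. Since $|c_j|\le A^j$, there is a set of $M\le(2n+1)^{\ell+2}$ laws on $[-A,A]$ with the following property. For every law $G$ on this interval, some member $\tilde G$ of the set satisfies $|c_j(G)-c_j(\tilde G)|\le A^j/n$ for $0\le j\le\ell+1$.

For $|y|\le B$, it follows that

$$|F_G-F_{\tilde G}|\le\frac{e^{AB}}n+2\sum_{j>\ell}\frac{(AB)^j}{j!}\le\frac{3e^{eAB}}n,$$

and $|F_G'-F_{\tilde G}'|$ is at most $A$ times this bound. On the same interval $F_G\ge e^{-AB-A^2/2}$. Since $|\eta_{\tilde G}|\le A$, we conclude that $|\eta_G-\eta_{\tilde G}|\le C(A)/\sqrt n$ on $[-B,B]$.

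The complement of $[-B,B]$ has mass at most $2/n$ under $G*\varphi$, and there $|\eta_G-\eta_{\tilde G}|\le2A$. So $\eta_{\tilde G}$ has excess risk at most $C(A)$. It remains to apply Theorem 1.2 to these $M$ rules, noting that $k\Psi(n/k)\le K\log^2(en)\Psi(n)$. ∎
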